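# ON THE PARAMETER OF A SECANT TYPE METHOD AT NONZERO RESIDUAL: SUPERLINEAR CONVERGENCE AND THE THRESHOLD 8

Claude

*Autonomous unpublished manuscript*

UDC 519.6

ABSTRACT. We determine what the parameter sequence $\{\alpha_n\}$ of the Secant type method for nonlinear least squares can achieve when the residual does not vanish. The problem is smooth, the minimizer is nondegenerate with Jacobian of full rank, and the divided differences are centered. Let $M$ be the negative of the Gauss–Newton iteration matrix at the minimizer. Some choice of $\alpha_n\in[0,1]$, not necessarily monotone, gives stable local convergence if and only if all eigenvalues of $M$ are less than 8. The convergence can be made superlinear, uniformly in the initial points, if and only if they lie in $[0,8)$. One rule attains both conclusions without knowledge of $M$ and without additional function values. For real sequences fixed in advance we find the optimal convergence factor over all spectra in $[0,\Lambda]$. It is less than 1 exactly when $\Lambda<8$.

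*Key words.* Nonlinear least squares problem, secant type method, nonzero residual, divided difference, superlinear convergence, incomplete polynomials.

## 1. Introduction

For a nonlinear map $F:\mathbb R^d\to\mathbb R^m$, $m\ge d$, we seek a local solution $x_*$ of the problem

$$\min f(x):=\tfrac12F(x)^TF(x).\tag{1.1}$$

Shakhno, Gnatyshyn and Iakymchuk [15] proposed the method

$$x_{n+1}=x_n-(A_n^TA_n)^{-1}A_n^TF(x_n),\qquad A_n=F\big(x_n,\;x_n+\alpha_n(x_{n-1}-x_n)\big),\tag{1.2}$$

where $F(x,y)$ is a divided difference of first order. The values $\alpha_n=0$ and $\alpha_n=1$ give the Gauss–Newton and Secant methods. In [15] the sequence $\{\alpha_n\}\subset[0,1]$ is nonincreasing, and it serves to raise the order of convergence when $F(x_*)=0$. We ask whether the same parameter can give superlinear convergence when $F(x_*)\ne0$, and for how large a residual.

The size of the residual is measured by the matrix

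$$M=G^{-1}S,\qquad G=J^TJ,\quad J=F'(x_*),\quad S=\sum_{i=1}^mF_i(x_*)F_i''(x_*).\tag{1.3}$$

The Gauss–Newton map has derivative $-M$ at $x_*$, so it is unstable there if $M$ has an eigenvalue greater than 1.

Local convergence of difference methods for (1.1) is studied in [1, 2, 11, 12, 15]. At nonzero residual these papers impose a smallness condition and obtain linear estimates. For example, [15, Corollary 5.1] needs $2\sqrt2\,\|F(x_*)\|_2\|J^\dagger\|_2^2L<1$, where $L$ is the Lipschitz constant of the divided difference. This confines the spectrum of $M$ to $(-1/\sqrt2,1/\sqrt2)$. Superlinear convergence is usually recovered by changing the method, for instance by adding an approximation of $S$ to $A_n^TA_n$ [5].

For the centered divided differences defined below, the linear part of (1.2) is a recurrence known in two other subjects. In delayed feedback control, Dmitrishin et al. [7] found the largest stability interval for constant coefficients, which in our notation is $(-1,3)$. Periodic coefficients were used there by Schuster and Stemmler [14]. In Anderson acceleration, De Sterck, He and Krzysik [6] observed that the polynomials generated by the recurrence have a zero of growing order at the origin. Placing the zeros of an error polynomial by cyclic parameters is Richardson's classical idea; see [16] for a nonlinear version.

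In this work we keep formula (1.2), use centered divided differences and drop the monotonicity of $\{\alpha_n\}$. Sections 3 and 4 give, for every smooth nondegenerate problem, the infimum of the convergence factors attainable with $\alpha_n\in[0,1]$. Positive eigenvalues of $M$ below 8 do not affect it. An eigenvalue of 8 or more makes every choice unstable. Section 5 solves the minimax problem for real sequences that do not depend on $F$, and the threshold is again 8. Section 6 shows that the positive results fail for monotone sequences fixed in advance and for the one-sided divided difference used in the experiments of [15].

## 2. Definitions and auxiliary lemmas

A divided difference is an $m\times d$ matrix $F(x,y)$ with $F(x,y)(x-y)=F(x)-F(y)$ and $F(x,x)=F'(x)$.

**Definition 2.1** *A divided difference is centered if, for $x,y$ near $x_*$,*

$$F(x,y)=F'\big(\tfrac{x+y}2\big)+O(\|x-y\|_2^2).\tag{2.1}$$

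If $F''$ is Lipschitz, then $\int_0^1F'(y+t(x-y))\,dt$ is centered. For $d=1$ it is the only divided difference. The one-sided difference $F^{\rm os}(x,y)$ of [15] has the columns

$$\frac{F(x_1,\dots,x_j,y_{j+1},\dots,y_d)-F(x_1,\dots,x_{j-1},y_j,\dots,y_d)}{x_j-y_j},\qquad j=1,\dots,d.\tag{2.2}$$

Its symmetrization $\frac12(F^{\rm os}(x,y)+F^{\rm os}(y,x))$, see [9], uses $2d$ values of $F$. It is centered, because the two $j$-th columns average $\partial_jF$ over segments symmetric about $(x+y)/2$.

We use the following conditions.

1) *$F''$ is Lipschitz near $x_*$, and $J$ has full column rank.*

2) *$f'(x_*)=0$, and $f''(x_*)=G+S$ is positive definite.*

3) *The divided difference is centered.*

On $\mathbb R^d$ we take the inner product $\langle u,v\rangle=u^TGv$ and its norm $\|\cdot\|$. Then $M$ is self-adjoint, and by 2) its spectrum $\sigma(M)$ lies in $(-1,\infty)$. Let $\mu_{\min}$ and $\mu_{\max}$ be the extreme eigenvalues, and put

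$$\gamma=\max\{0,-\mu_{\min}\}<1,\qquad e_n=x_n-x_*,\qquad\varepsilon_n=\max\{\|e_n\|,\|e_{n-1}\|\}.$$

**Definition 2.2** *A choice of parameters assigns a sequence $\{\alpha_n\}$ to each initial pair $x_{-1},x_0$. It is stable if $\sup_n\|e_n\|\to0$ as $\varepsilon_0\to0$. It has factor $q\in(0,1)$ if there are $C,r>0$ such that*

$$\|e_n\|\le Cq^n\varepsilon_0\quad\text{for all }n\ge0\text{ whenever }\varepsilon_0<r.$$

*It is uniformly superlinear if it has every factor $q\in(0,1)$.*

A choice may use any information, including $x_*$. Negative results about choices therefore cover all adaptive rules.

**Lemma 2.3** *Let conditions 1)–3) hold and let $a>0$. There are $r_0,C_0>0$ such that, for $|\alpha_n|\le a$ and $\varepsilon_n\le r_0$, step (1.2) is defined and*

$$e_{n+1}=-M\Big(\big(1-\tfrac{\alpha_n}2\big)e_n+\tfrac{\alpha_n}2e_{n-1}\Big)+\xi_n,\qquad\|\xi_n\|\le C_0\varepsilon_n^2.\tag{2.3}$$

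*Proof.* Let $z$ be the vector to which $M$ is applied in (2.3). The midpoint of the two nodes is $x_*+z$, so $A_n=J+F''(x_*)z+O(\varepsilon_n^2)$. Since $J^TF(x_*)=0$, we get

$$A_n^TF(x_n)=Ge_n+Sz+O(\varepsilon_n^2),\qquad(A_n^TA_n)^{-1}=G^{-1}+O(\varepsilon_n).$$

Substitution into (1.2) gives (2.3). □

With a sequence $\{\alpha_n\}$ we associate the scalar recurrence

$$y_{n+1}=-\mu\Big(\big(1-\tfrac{\alpha_n}2\big)y_n+\tfrac{\alpha_n}2y_{n-1}\Big)\tag{2.4}$$

and its solution $P_n(\mu)$ with $P_{-1}=P_0=1$. If $\alpha_0=0$ or $x_{-1}=x_0$, repeated use of Lemma 2.3 gives

$$e_n=P_n(M)e_0+O(\varepsilon_0^2),\tag{2.5}$$

uniformly for bounded $n$ and bounded parameters.

A *block* is a finite list $(\alpha_0,\dots,\alpha_{k-1})$ with $\alpha_0=0$, and its polynomial is $P_k$. A step of (2.4) with $\alpha_n=0$ does not use $y_{n-1}$. Hence concatenating blocks multiplies their polynomials. The block $(0)$ has polynomial $-\mu$.

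**Lemma 2.4** *For any real parameters, $\deg P_n\le n$, $P_n(-1)=1$, and $P_n$ is divisible by $\mu^{\lceil n/2\rceil}$ (cf. [6]). If all $\alpha_j\in[0,2]$, then*

$$|\mu|^n\le P_n(\mu)\le1\qquad\text{for }-1\le\mu\le0.\tag{2.6}$$

*Proof.* The first three statements follow from (2.4) by induction. Let $\mu\in[-1,0]$. The inequalities $0\le|\mu|P_{n-1}\le P_n\le P_{n-1}$ hold for $n=0$. By (2.4) they imply $|\mu|P_n\le P_{n+1}\le|\mu|P_{n-1}\le P_n$. So they hold for all $n$, and (2.6) follows. □

**Lemma 2.5** *Let $0<\lambda<8$. Put $\rho_1=\lambda$, and $\rho_{j+1}=\frac\lambda2(1-1/\rho_j)$ as long as $\rho_j>1$. This process stops at some $\rho_l\in(0,1]$. The block*

$$B(\lambda)=\Big(0,\underbrace{1,\dots,1}_{l-1},\frac{2\rho_l}{1+\rho_l}\Big)$$

*has entries in $[0,1]$, and its polynomial vanishes at $\lambda$. For each $\Lambda<8$ its length is bounded on $0<\lambda\le\Lambda$.*

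*Proof.* If $\lambda\le1$, then $l=1$. If $\rho_j>1$, then $\rho_{j+1}>0$ and

$$\rho_j-\rho_{j+1}=\rho_j+\frac\lambda{2\rho_j}-\frac\lambda2\ge\sqrt{2\lambda}-\frac\lambda2.$$

The right side has a positive lower bound for $1\le\lambda\le\Lambda<8$. This proves termination and the bound on the length.

By (2.4), the ratios $\tilde\rho_j=-P_j(\lambda)/P_{j-1}(\lambda)$ satisfy $\tilde\rho_1=\lambda$ and

$$\tilde\rho_{j+1}=\lambda\big(1-\tfrac{\alpha_j}2(1+1/\tilde\rho_j)\big).$$

For the block $B(\lambda)$ this gives $\tilde\rho_j=\rho_j$ for $j\le l$, and then $\tilde\rho_{l+1}=0$. □

## 3. Convergence of method (1.2)

If $\sigma(M)$ is known, Lemma 2.5 removes its positive eigenvalues one at a time. The following rule finds suitable values $\lambda$ from the iterates. The idea of reading an annihilating polynomial from consecutive differences comes from polynomial extrapolation [4].

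**Rule R.** Fix an integer $s\ge1$ and repeat the following cycle. Indices are counted from the start of the cycle.

(a) Make $d+1$ steps with $\alpha_n=0$. Put $u_k=x_{k+1}-x_k$ and $\delta=\|u_{-1}\|_2+\|u_0\|_2$. Stop if $\delta=0$.

(b) Among the matrices $X$ such that $A_0^TA_0X$ is symmetric and $\sigma(X)\subset[-1,8)$, find one that minimizes

$$\Psi(X)=\sum_{k=0}^{d-1}\|u_{k+1}+Xu_k\|_2+\delta^2\operatorname{tr}(8I-X)^{-1}.$$

(c) Apply the block $B(\lambda)$ for every positive eigenvalue $\lambda$ of $X$, counted with multiplicity.

(d) Make $s$ steps with $\alpha_n=0$.

In the symmetric variable $Y=(A_0^TA_0)^{1/2}X(A_0^TA_0)^{-1/2}$, step (b) is a convex problem on the set $-I\preceq Y\prec8I$. The minimum exists, since $\Psi\to\infty$ when an eigenvalue tends to 8. This step needs no values of $F$.

**Theorem 3.1** *Let conditions 1)–3) hold and let $\mu_{\max}<8$. For $s\ge1$, choose $\alpha_n\in[0,1]$ in either of two ways:*

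*(i) repeat the cycle formed by the blocks $B(\mu)$, $\mu\in\sigma(M)\cap(0,8)$, followed by $s+1$ zeros;*

*(ii) use Rule R.*

*Then, for all sufficiently small $\varepsilon_0$, method (1.2) is defined and converges to $x_*$. The starting indices $n_k$ of the cycles satisfy*

$$\varepsilon_{n_{k+1}}\le\gamma^s\varepsilon_{n_k}+C\varepsilon_{n_k}^2,\qquad n_{k+1}-n_k\le N_0+s,\tag{3.1}$$

*and $\varepsilon_n\le C\varepsilon_{n_k}$ for $n_k\le n\le n_{k+1}$. Here $C$ and $N_0$ do not depend on $k$ or on the initial pair, and $N_0$ does not depend on $s$.*

*Proof.* It suffices to treat the first cycle. Indeed, for small $\varepsilon=\varepsilon_0$ estimate (3.1) is a contraction, so the argument can be repeated. Once the length $N$ of the cycle is bounded, the bound inside the cycle follows from (2.5).

(i) Let $Q$ be the product of the polynomials of the blocks $B(\mu)$. It vanishes at the positive eigenvalues of $M$, and $|Q|\le1$ at the others by (2.6). By (2.5), the errors $e_{N-1}$ and $e_N$ equal

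$$(-M)^jQ(M)e_0+O(\varepsilon^2)\tag{3.2}$$

with $j=s$ and $j=s+1$. This gives (3.1).

(ii) By Lemma 2.3,

$$u_0=-(I+M)e_0+O(\varepsilon^2),\qquad u_{k+1}=-Mu_k+O(\varepsilon^2)\quad(0\le k<d).\tag{3.3}$$

The matrix $I+M$ is invertible and $e_{-1}=e_0-u_{-1}$. Hence $\delta$ lies between two positive multiples of $\varepsilon$. In particular, the rule stops only at $x_*$.

The matrix $X_0=(A_0^TA_0)^{-1}S=M+O(\varepsilon)$ is admissible in (b), and its spectrum stays in a compact subset of $(-1,8)$. By (3.3), $\Psi(X_0)=O(\varepsilon^2)$. So the minimizer $X$ also satisfies $\Psi(X)=O(\varepsilon^2)$.

It follows that $\operatorname{tr}(8I-X)^{-1}$ is bounded. Thus the eigenvalues $\lambda_1,\dots,\lambda_d$ of $X$ lie in $[-1,\Lambda]$, where $\Lambda<8$ depends only on the problem. Lemma 2.5 gives $N\le N_0+s$.

It also follows that $u_{k+1}=-Xu_k+O(\varepsilon^2)$ for $0\le k<d$. The matrix $X$ is bounded, because $A_0^TA_0$ is close to $G$. Comparing with (3.3), we obtain

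$$X^ku_0=M^ku_0+O(\varepsilon^2),\qquad0\le k\le d.$$

Let $\chi(t)=\prod_j(t-\lambda_j)$. Its coefficients are bounded and $\chi(X)=0$. Hence $\chi(M)u_0=O(\varepsilon^2)$, and by (3.3)

$$\chi(M)e_0=O(\varepsilon^2).\tag{3.4}$$

Let $Q$ be the product of the polynomials of the blocks in (c), and let $\mu>0$ be an eigenvalue of $M$. If $\lambda_j>0$, the polynomial of $B(\lambda_j)$ has bounded degree and coefficients and vanishes at $\lambda_j$. Its value at $\mu$ is therefore $O(|\mu-\lambda_j|)$. If $\lambda_j\le0$, then $|\mu-\lambda_j|\ge\mu$. Consequently $|Q(\mu)|\le C|\chi(\mu)|$.

By (3.4), the component of $Q(M)e_0$ in the eigenspaces with $\mu>0$ is $O(\varepsilon^2)$. At the other eigenvalues $|Q|\le1$. The errors $e_{N-1}$ and $e_N$ have the form (3.2) with $j=d+s$ and $j=d+s+1$, so (3.1) holds. □

The proof does not require $X$ to be close to $M$. So no linear independence of the vectors $u_k$ is needed.

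**Corollary 3.2** *Under the assumptions of Theorem 3.1, both choices have the following properties.*

*(i) If $\sigma(M)\subset[0,8)$, they are uniformly superlinear, with R-order at least $2^{1/(N_0+s)}$.*

*(ii) For every $q\in(\gamma,1)$ they have factor $q$ when $s$ is large enough.*

*Proof.* If $\gamma=0$, then (3.1) gives $\varepsilon_{n_k}\le(C\varepsilon_0)^{2^k-1}\varepsilon_0$, which proves (i). For (ii), take $s$ with $\gamma^s<q^{N_0+s}$. Then $\varepsilon_{n_k}\le q^{n_k}\varepsilon_0$ for small $\varepsilon_0$. □

**Remark 3.3** Any zero parameter above may be replaced by $\min\{1,c\|x_n-x_{n-1}\|_2\}$ with a fixed $c>0$, in the spirit of the experiments in [15]. The linear term of (2.3) changes by $O(\varepsilon_n^2)$, so the proofs remain valid. Thus exact Gauss–Newton steps are not required.

## 4. Sharpness of the convergence conditions

For $k\ge0$ let $\Phi_{n,k}(\mu)$, $n\ge k-1$, be the solution of (2.4) with $\Phi_{k-1,k}=0$ and $\Phi_{k,k}=1$. The next lemma shows that an eigenvalue $\mu\ge8$ always produces growth, and that this growth controls the contribution of all smaller eigenvalues.

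**Lemma 4.1** *Let $\mu\ge8$, let all $\alpha_j\in[0,1]$, and put $a_n=(-1)^nP_n(\mu)$. Then $a_0=1$ and $2a_n\le a_{n+1}\le\mu a_n$ for $n\ge0$. Moreover,*

$$|\Phi_{n,k}(\lambda)|\le3(n-k+1)\frac{a_n}{a_k}\qquad(-1\le\lambda\le\mu,\quad0\le k\le n).\tag{4.1}$$

*Proof.* Put $\theta_n=\alpha_n/2\le\frac12$ and $b_n=(-1)^{n-k}\Phi_{n,k}(\mu)$. Both $a_n$ and $b_n$ solve

$$y_{n+1}=\mu\big((1-\theta_n)y_n-\theta_ny_{n-1}\big).$$

If $y_n\ge2y_{n-1}\ge0$, then

$$2y_n\le\tfrac\mu4y_n\le y_{n+1}\le\mu y_n.\tag{4.2}$$

Since $(a_0,a_1)=(1,\mu)$ and $(b_{k-1},b_k)=(0,1)$, inequalities (4.2) hold for $a_n$, $n\ge0$, and for $b_n$, $n\ge k$.

Let $D_n=b_n/a_n-b_{n-1}/a_{n-1}$ for $n>k$. By (4.2), $0<b_{k+1}/a_{k+1}\le4/a_k$, so $|D_{k+1}|\le3/a_k$. The recurrence gives

$$D_{n+1}=\mu\theta_n\frac{a_{n-1}}{a_{n+1}}D_n,\qquad0\le\mu\theta_n\frac{a_{n-1}}{a_{n+1}}\le\frac8\mu\le1.$$

Summing, we get $b_n\le3(n-k+1)a_n/a_k$.

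It remains to show that $|\Phi_{n,k}(\lambda)|\le b_n$. For $-1\le\lambda\le0$, recurrence (2.4) gives $|\Phi_{n,k}(\lambda)|\le1\le b_n$.

Let $0<\lambda\le\mu$. The two quantities $b_n\pm\Phi_{n,k}(\lambda)$ are affine in each $\alpha_j$ separately. It is therefore enough to prove that they are nonnegative when all $\alpha_j\in\{0,1\}$. In that case the list $\alpha_k,\dots,\alpha_{n-1}$ consists of $i\ge0$ ones followed by blocks $(0,1,\dots,1)$. Define

$$V_{-1}=0,\qquad V_0=1,\qquad V_{j+1}=\tfrac\lambda2(V_j-V_{j-1}).$$

Then $(-1)^{n-k}\Phi_{n,k}(\lambda)$ is the product of $V_i$ and of one factor $V_j+\frac\lambda2V_{j-1}$ for each block of length $j$. In terms of the Chebyshev polynomials of the second kind,

$$V_j(\lambda)=(\lambda/2)^{j/2}\,U_j\big(\sqrt{\lambda/8}\big).$$

We have $|U_j(x)|\le U_j(y)$ whenever $0\le x\le y$ and $y\ge1$. Hence $|V_j(\lambda)|\le V_j(\mu)$. Each factor is thus bounded in modulus by its value at $\mu$, as required. □

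**Theorem 4.2** *Let conditions 1)–3) hold and let $\mu_{\max}\ge8$. Let $v$ be a unit eigenvector for $\mu_{\max}$. There are $r,\tau>0$ with the following property. If $0<t\le\tau$ and both $x_{-1}$ and $x_0$ lie within $t^2$ of $x_*+tv$, then for every sequence $\{\alpha_n\}\subset[0,1]$*

$$\|x_n-x_*\|>r\quad\text{for some }n\le\log_2(\tau/t).$$

*In particular, no choice of parameters in $[0,1]$ is stable.*

*Proof.* Put $\mu=\mu_{\max}$, $C_1=C_0+1$ and $\tau=\min\{r_0,1/(24C_1)\}$. Let $\tilde e_n=e_n-tP_n(\mu)v$. We claim that

$$\|\tilde e_n\|\le\tfrac12ta_n\qquad\text{for all }n\ge0\text{ with }ta_n\le\tau.\tag{4.3}$$

This is true for $n=0$. Let $n\ge1$ and $ta_n\le\tau$, and suppose that (4.3) holds for smaller indices. Then $\varepsilon_{k-1}\le2ta_{k-1}\le ta_k\le r_0$ for $1\le k\le n$. Lemma 2.3 and superposition give

$$\tilde e_n=\sum_{k=0}^n\Phi_{n,k}(M)h_k,$$

where $h_0=\tilde e_0$, $h_1=\xi_0-\frac{\alpha_0}2M\tilde e_{-1}$, and $h_k=\xi_{k-1}$ for $k\ge2$. In each case $\|h_k\|\le C_1(ta_k)^2$. Since $M$ is self-adjoint, (4.1) and the inequality $a_k\le2^{k-n}a_n$ yield

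$$\|\tilde e_n\|\le3C_1t^2a_n\sum_{k=0}^n(n-k+1)a_k\le12C_1(ta_n)^2\le\tfrac12ta_n.$$

This proves (4.3).

Take the last $n$ with $ta_n\le\tau$. Then $2^n\le\tau/t$ and $ta_n>\tau/\mu$. By (4.3), $\|e_n\|\ge ta_n/2>\tau/(2\mu)=:r$. □

**Corollary 4.3** *Let conditions 1)–3) hold, and consider all choices of parameters in $[0,1]$.*

*(i) A stable, locally convergent choice exists if and only if $\mu_{\max}<8$.*

*(ii) If $\mu_{\max}<8$, the infimum of the attainable factors is $\gamma=\max\{0,-\mu_{\min}\}$.*

*(iii) A uniformly superlinear choice exists if and only if $\sigma(M)\subset[0,8)$, that is, $0\preceq S\prec8J^TJ$.*

*Whenever a choice as in (i) or (iii) exists, Rule R with $s=1$ is one.*

*Proof.* By Theorems 3.1 and 4.2 and Corollary 3.2, we only need to exclude factors $q<\gamma$. Let $\gamma>0$, and let $v$ be a unit eigenvector for $-\gamma$. Take $x_{-1}=x_0=x_*+tv$. For fixed $n$, (2.5) and (2.6) give $\|e_n\|\ge\gamma^nt-O(t^2)$, uniformly in the parameters. If a choice has factor $q$, letting $t\to0$ gives $\gamma^n\le Cq^n$ for every $n$. Hence $q\ge\gamma$. □

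## 5. Sequences that do not depend on the problem

We now allow all real parameters. For $\lambda>-1$,

$$\text{the block }\Big(0,\frac{2\lambda}{1+\lambda}\Big)\text{ has the polynomial }\frac{\mu(\mu-\lambda)}{1+\lambda}.\tag{5.1}$$

So any known eigenvalue can be removed in two steps. We show that the threshold 8 returns if only an upper bound $\Lambda>0$ for the spectrum is known. Define

$$q_*(\Lambda)=\frac{3\sqrt3\,\Lambda}{(\Lambda+4)^{3/2}+(8-\Lambda)\sqrt{\Lambda+1}}.\tag{5.2}$$

Since $(\Lambda+4)^3-(8-\Lambda)^2(\Lambda+1)=27\Lambda^2$, this is the positive solution of

$$\frac{1-q_*^2}{1+q_*^2}=\frac{(8-\Lambda)\sqrt{\Lambda+1}}{(\Lambda+4)^{3/2}}.\tag{5.3}$$

Thus $q_*<1$ for $\Lambda<8$, $q_*(8)=1$, and $q_*>1$ for $\Lambda>8$.

The lower bounds use a nonlinear problem on which (1.2) is exactly linear.

**Lemma 5.1** *For $\mu>-1$ and $x\in\mathbb R$ let*

$$F_\mu(x)=\Big(\frac x{1+x^2},\ \frac\mu2+\frac{x^2}{1+x^2}\Big)^T.\tag{5.4}$$

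*Then $x_*=0$ is the global minimizer, conditions 1)–3) hold, and $M=\mu$. For all initial points and all real $\alpha_n$, method (1.2) is defined and coincides with recurrence (2.4).*

*Proof.* We have $2f=\mu^2/4+(1+\mu)x^2/(1+x^2)$, $G=1$ and $S=\mu$. Further,

$$A=F_\mu(x,y)=\frac{(1-xy,\ x+y)^T}{(1+x^2)(1+y^2)},\qquad A^TA=\frac1{(1+x^2)(1+y^2)}.$$

Therefore $(A^TA)^{-1}A^TF_\mu(x)=x+\frac\mu2(x+y)$, and the new iterate is $-\frac\mu2(x+y)$. □

By Lemma 2.4, the $P_n$ are incomplete polynomials in the sense of Lorentz. The next lemma is a form of the classical growth estimate for such polynomials and of its sharpness [10, 13]. We include a proof to obtain the constants. Put

$$\varphi(w)=\frac\Lambda{16}\Big(10-3w-\frac3w\Big)=-\frac{3\Lambda}{16w}(1-3w)\Big(1-\frac w3\Big).$$

This function maps the unit circle onto $[\Lambda/4,\Lambda]$, and $[\frac13,1]$ onto $[0,\Lambda/4]$.

**Lemma 5.2** *(i) For any real parameters,*

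$$\frac1\pi\int_0^\pi P_n\big(\varphi(e^{it})\big)^2dt\ge\frac89\,q_*^{2n}.$$

*(ii) There are $\lambda_{k,1},\dots,\lambda_{k,k}\in[\Lambda/4,\Lambda]$, $k\ge1$, such that*

$$Q_k(\mu)=\prod_{j=1}^k\frac{\mu(\mu-\lambda_{k,j})}{1+\lambda_{k,j}}\qquad\text{satisfies}\qquad\limsup_{k\to\infty}\ \max_{[0,\Lambda]}|Q_k|^{1/(2k)}\le q_*.$$

*Proof.* Let $w_0\in(0,\frac13)$ solve $\varphi(w_0)=-1$. Put

$$\beta(w)=\frac{1-3w}{3-w},\qquad H(w)=\frac{w^2}{\beta(w)}.$$

Both functions have modulus 1 on the unit circle, and

$$1+H=\frac{(1-w)^3}{1-3w},\qquad1-H=\frac{(1+w)(1-4w+w^2)}{1-3w}.\tag{5.5}$$

With $Z=w_0+1/w_0=(10+16/\Lambda)/3$ this gives

$$\frac{1-H(w_0)}{1+H(w_0)}=\sqrt{\frac{Z+2}{Z-2}}\cdot\frac{Z-4}{Z-2},$$

which is the right side of (5.3). Hence $H(w_0)=q_*^2$.

(i) By Lemma 2.4, the function

$$g(w)=w^nP_n(\varphi(w))\,\beta(w)^{-\lceil n/2\rceil}$$

is analytic in the closed unit disc. On the circle $|g|=|P_n\circ\varphi|$. Since $P_n(-1)=1$ and $0<\beta(w_0)<1$, we have $g(w_0)\ge q_*^n$. By the Cauchy–Schwarz inequality for the Taylor series, the mean of $|g|^2$ on the circle is at least $(1-w_0^2)g(w_0)^2$. This proves (i).

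(ii) The Poisson kernel of the point $\frac13$ is $4/(5-3\cos t)\le2$. So

$$\Big(2-\frac4{5-3\cos t}\Big)\frac{dt}{2\pi}$$

is a probability measure on $[-\pi,\pi]$. Let $\nu$ be its image under $t\mapsto\varphi(e^{it})$, and put

$$W(\mu)=\log|\mu|+\int\log|\mu-\lambda|\,d\nu(\lambda).$$

For $0<|w|\le1$ we have

$$\varphi(w)-\varphi(e^{it})=-\frac{3\Lambda}{16w}(1-we^{it})(1-we^{-it}).$$

The function $\log|1-we^{\pm it}|$ has mean 0 and Poisson mean $\log|1-w/3|$. It follows that

$$W(\varphi(w))=2\log\frac{3\Lambda}{16}+\log3-\log|H(w)|.$$

Now $|H|=1$ on the circle, and $H\le-1$ on $(\frac13,1]$ by (5.5). Also $W(0)=-\infty$. Therefore

$$W(\mu)-W(-1)\le2\log q_*\qquad(0\le\mu\le\Lambda).\tag{5.6}$$

Let $\lambda_{k,j}$ be the $j/k$-quantile of $\nu$. The empirical measures of these points converge weakly to $\nu$. Let $\mu_k$ maximize $|Q_k|$ on $[0,\Lambda]$, and take any subsequence along which $\mu_k\to\bar\mu$.

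In $k^{-1}\log|Q_k(\mu_k)|$, bound each logarithm coming from the numerator by the continuous function $\max\{\log|\cdot|,-T\}$. Letting $k\to\infty$ and then $T\to\infty$, we find that the upper limit is at most $W(\bar\mu)-W(-1)$. Together with (5.6) this proves (ii). □

**Theorem 5.3** *Let $\mathcal F(\Lambda)$ be the class of problems, of any dimensions, that satisfy conditions 1)–3) and have $\sigma(M)\subset[0,\Lambda]$.*

*(i) Let $\Lambda<8$ and $q_*(\Lambda)<q<1$. There is a periodic sequence in $[0,2)$, depending only on $\Lambda$ and $q$, that has factor $q$ on every problem in $\mathcal F(\Lambda)$. It also converges locally on every problem that satisfies 1)–3) and has $\mu_{\max}\le\Lambda$.*

*(ii) Let $0<q<q_*(\Lambda)$. For every real sequence $\{\alpha_n\}$ there is a problem in $\mathcal F(\Lambda)$ with $d=1$ on which $\sup_n\|e_n\|/q^n=\infty$ for all $x_{-1}=x_0\ne x_*$. In particular, if $\Lambda>8$, every fixed sequence produces unbounded iterates on some problem in $\mathcal F(\Lambda)$.*

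*(iii) For every $d$ there are a problem in $\mathcal F(\Lambda)$ with $d$ unknowns and a line through $x_*$ such that, for $x_{-1}=x_0$ on this line and all real parameters, however chosen,*

$$\|e_n\|\ge\tfrac{2\sqrt2}3\,q_*(\Lambda)^n\|e_0\|,\qquad0\le n<d.$$

*Proof.* (i) By Lemma 5.2 we can fix $k$ with $8\max_{[0,\Lambda]}|Q_k|<q^{2k+1}$. As the period take the $k$ blocks (5.1) with $\lambda=\lambda_{k,j}$, followed by one zero. Its length is $N=2k+1$. By (2.5),

$$\varepsilon_N\le\kappa\varepsilon_0+O(\varepsilon_0^2),\qquad\kappa=\max_{\mu\in\sigma(M)}\max\{1,|\mu|\}\,|Q_k(\mu)|.$$

On $\mathcal F(\Lambda)$ we have $\kappa<q^N$, which gives factor $q$. For $-1<\mu<0$ we have $|Q_k(\mu)|\le|\mu|^k<1$. So $\kappa<1$ whenever $\mu_{\max}\le\Lambda$.

(ii) We use the Remez inequality [3, Section 5.1]. It states that if a real polynomial of degree at most $n$ is bounded in modulus by 1 on a subset of relative measure $p>0$ of an interval, then it is bounded by $T_n(2/p-1)$ on the whole interval. Here $T_n$ is the Chebyshev polynomial of the first kind.

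Suppose that $\sup_n|P_n(\mu)|/q^n<\infty$ for every $\mu\in E=[\Lambda/4,\Lambda]$. The closed sets

$$E_K=\{\mu\in E:\ |P_n(\mu)|\le Kq^n\text{ for all }n\}$$

increase to $E$, so their relative measures $p_K$ tend to 1. Put $y=2/p_K-1$. Lemma 5.2 and the Remez inequality give

$$\tfrac{2\sqrt2}3q_*^n\le\max_E|P_n|\le Kq^n\big(y+\sqrt{y^2-1}\big)^n.$$

Taking $n$-th roots and letting $n\to\infty$ and then $K\to\infty$, we obtain $q_*\le q$, a contradiction. So $\sup_n|P_n(\mu)|/q^n=\infty$ for some $\mu\in E$. For the problem $F_\mu$, Lemma 5.1 gives $x_n=P_n(\mu)x_0$.

(iii) Put $\mu_j=\varphi(e^{i(2j-1)\pi/(2d)})$ for $j=1,\dots,d$. Let $F:\mathbb R^d\to\mathbb R^{2d}$ apply $F_{\mu_j}$ to the $j$-th variable. For this $F$ the integral, one-sided and symmetrized divided differences coincide and are block diagonal. Take $x_{-1}=x_0=t(1,\dots,1)^T$. By Lemma 5.1,

$$\|e_n\|^2=\frac{\|e_0\|^2}d\sum_{j=1}^dP_n(\mu_j)^2.$$

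For $n<d$ the Gauss–Chebyshev quadrature is exact for $P_n^2$, so Lemma 5.2(i) applies. □

**Remark 5.4** If all $\alpha_n\in[0,1]$, the coefficient of $\mu^n$ in $P_n$ has modulus at least $2^{-n}$. In the proof of Lemma 5.2 we then have $|g(0)|\ge(3\sqrt3\Lambda/32)^n$. For such sequences Theorem 5.3(ii) therefore also holds with $3\sqrt3\Lambda/32$ in place of $q_*$. So no fixed sequence in $[0,1]$ serves all of $\mathcal F(\Lambda)$ when $\Lambda>32/(3\sqrt3)\approx6.16$. To reach 8 within $[0,1]$, the parameters must depend on the problem, as they do in Rule R.

## 6. Monotone sequences and one-sided differences

We first show that the monotonicity assumed in [15] had to be dropped.

**Proposition 6.1** *Let conditions 1)–3) hold and let $\mu=\mu_{\max}>0$. Suppose that a nonincreasing sequence in $[0,1]$, the same for all initial pairs, has factor $q$. Then $q\ge\sqrt{1+\mu}-1$. In particular, $\mu<3$ and the sequence is not uniformly superlinear.*

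*Proof.* Take initial errors along an eigenvector for $\mu$ and scale them to zero. Lemma 2.3 shows that every solution of (2.4) is $O(q^n)$.

Suppose first that all $\alpha_n>0$, and let $\alpha=\lim\alpha_n$. We use Perron's theorem [8, Section 8.2]: if the coefficients of a linear recurrence converge and the last one never vanishes, then for each root $z$ of the limiting characteristic polynomial some solution has $\limsup|y_n|^{1/n}=|z|$. So both roots of $z^2+\mu(1-\frac\alpha2)z+\mu\frac\alpha2$ have modulus at most $q$. Evaluation at $z=1$ gives $1+\mu\le(1+q)^2$.

Otherwise, let $k$ be the first index with $\alpha_k=0$. The earlier steps are invertible, so some solution has $y_k=1$. Then $|y_n|=\mu^{n-k}$ for $n\ge k$, and $q\ge\mu\ge\sqrt{1+\mu}-1$. □

Without condition 3), the Gauss–Newton threshold 1 cannot in general be passed.

**Proposition 6.2** *For every $\mu>1$ there is a quadratic map $F:\mathbb R^2\to\mathbb R^3$ that satisfies conditions 1) and 2), has $M=\mu I$, and for which method (1.2) with the one-sided difference (2.2) has no stable choice of parameters in $[0,2]$.*

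*Proof.* Choose $\psi\in(0,\pi/2)$ with $\mu\sin\psi>1$. Let $G$ be the $2\times2$ matrix with unit diagonal and off-diagonal entries $\sin\psi$. Put

$$F(x)=\big(G^{1/2}x,\ 1+\tfrac\mu2x^TGx\big).$$

Then $x_*=0$ and $S=\mu G$. The last row of $F^{\rm os}(x,y)$ is $\mu(Gz)^T$, where

$$z=x+\tfrac12(I+K)(y-x),\qquad K=G^{-1}\begin{pmatrix}0&\sin\psi\\-\sin\psi&0\end{pmatrix}.$$

The operator $K$ is skew-adjoint for $\langle\cdot,\cdot\rangle$, and $\det K=\tan^2\psi$. We may therefore identify $\mathbb R^2$ isometrically with $\mathbb C$ so that $I+K$ is multiplication by $c=1+i\tan\psi$. Solving the normal equations in (1.2) gives

$$x_{n+1}=-\mu_nz_n,\qquad z_n=x_n+\tfrac{\alpha_n}2c\,(x_{n-1}-x_n),\qquad\mu_n=\mu\,\frac{1+\frac\mu2\|x_n\|^2-\mu\langle z_n,x_n\rangle}{1+\mu^2\|z_n\|^2}.$$

Fix $p$ with $1<p<\mu\sin\psi$. There is a ball about 0 such that $\mu_n\sin\psi\ge p$ while $x_n$ and $x_{n-1}$ lie in it. Start in this ball from $x_{-1}=x_0\ne0$, and put $\rho_n=-x_n/x_{n-1}$. Then $\rho_1=\mu_0\ge p$ and

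$$\rho_{n+1}=\mu_n\big(1-\tfrac{\alpha_n}2c\,(1+1/\rho_n)\big).$$

Suppose that $\operatorname{Im}\rho_n\le0$ and $|\rho_n|\ge p$. Then $\arg(1+1/\rho_n)\in[0,\pi/2)$, so $c(1+1/\rho_n)$ has argument in $[\psi,\pi)$. Hence $\rho_{n+1}/\mu_n$ has nonpositive imaginary part and modulus at least $\sin\psi$. By induction, $\|x_{n+1}\|\ge p\|x_n\|$ until the iterates leave the ball. □

## 7. Numerical examples

The values in this section are exact. Table 1 lists some blocks of Lemma 2.5.

Tabl. 1. *Blocks that remove the eigenvalue $\lambda$*

| $\lambda$ | 1 | 2 | 3 | 4 | 6 |
|---|---|---|---|---|---|
| $B(\lambda)$ | $(0,1)$ | $(0,1,\frac23)$ | $(0,1,1)$ | $(0,1,1,\frac45)$ | $(0,1,1,1,1,\frac67)$ |

Table 2 shows method (1.2) on problem (5.4) with $\mu=4$ and $x_{-1}=x_0=1$. It includes the constant $\frac23$, which has the largest stability interval $(-1,3)$.

Tabl. 2. *Iterates for different parameters*

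| $\alpha_n$ | $x_1$ | $x_2$ | $x_3$ | $x_4$ |
|---|---|---|---|---|
| $0$ (Gauss–Newton) | $-4$ | $16$ | $-64$ | $256$ |
| $2/3$ | $-4$ | $28/3$ | $-176/9$ | $1072/27$ |
| $1$ (Secant) | $-4$ | $6$ | $-4$ | $-4$ |
| $B(4)$ | $-4$ | $6$ | $-4$ | $0$ |

All three constant choices diverge; for the Secant method $x_{n+4}=-4x_n$. The block $B(4)$ reaches the solution in four steps.

## 8. Conclusion

For smooth nondegenerate problems and centered divided differences, parameters $\alpha_n\in[0,1]$ can make method (1.2) stable and locally convergent exactly when $S\prec8J^TJ$. They can make it uniformly superlinear exactly when, in addition, $S\succeq0$. Rule R does both using only data that the method has already computed. For real sequences fixed in advance and spectra in $[0,\Lambda]$, $\Lambda<8$, the infimum of the factors is given by (5.2), and for $\Lambda>8$ every such sequence fails on some problem.

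The convergence results are local. The cycles grow with the dimension and as $\mu_{\max}\to8$, so the guaranteed order may be close to 1 and the convergence ball may be small. We make no claim of practical superiority over structured quasi-Newton methods. For sequences that are both independent of the problem and confined to $[0,1]$, the threshold lies between 3 and $32/(3\sqrt3)$, and we have not determined it.
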